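# A $(k-1)\ln R$ Hardness Bound for Stochastic Submodular Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

For integer-valued utility functions, Adaptive Greedy approximates Stochastic Submodular Cover within $k(\ln R+1)$. Here $k$ is the number of states of an item and $R$ is the largest utility one item can supply. The factor $k$ is absent from the deterministic bound, and from the known bound in terms of the goal value. We ask whether some other efficient algorithm can avoid it, and show that none can: the problem is NP-hard to approximate within $(k-1)(\ln R-O(\ln(k\ln R)))$. The previous lower bound was $\ln R-O(\ln\ln R)$, inherited from Set Cover. Our instances have at most $k-1$ states of non-zero utility per item, and for such instances the leading constant $k-1$ is exact. We also prove the same lower bound, unconditionally, on the gap of the linear program that is based on the Neighbor Property.

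## 1. Introduction

The Stochastic Submodular Cover (StSuC) problem is due to Golovin and Krause (2011). It concerns a collection of items with independent random states. Paying for an item reveals its state, and a monotone submodular function measures the utility of the states revealed so far. We wish to reach a goal utility $Q$ at minimum expected cost, using each item at most once. Throughout, utilities are integers. Section 2 gives the definitions.

Wolsey (1982) showed that the greedy algorithm for the deterministic problem has ratio at most $\ln R+1$, where $R$ is the largest utility of one item. Deshpande, Hellerstein, and Kletenik (2016) obtained $k(\ln R+1)$ for Adaptive Greedy on items with $k$ states. Hellerstein and Kletenik (2018) completed that proof and extended it to real-valued utilities. Their analysis uses a linear program, LPI, which retains just one property of decision trees, called the Neighbor Property. They asked whether the factor $k$ can be dropped from the guarantee for Adaptive Greedy.

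Later work suggested that the number of states is immaterial. Improving on a bound implied by Im, Nagarajan, and van der Zwaan (2016), Hellerstein, Kletenik, and Parthasarathy (2021) proved a ratio of $\ln Q+1$ for every $k$. This matches the hardness of Set Cover (Feige, 1998; Dinur & Steurer, 2014). Thus, measured in terms of $Q$, the stochastic problem is no harder than the deterministic one. In terms of $R$, the best lower bound we know of in the literature is again deterministic. It is the $\ln R-O(\ln\ln R)$ bound of Trevisan (2001) for Set Cover with sets of size at most $R$.

We ask whether the factor $k$ belongs to the problem itself, whatever algorithm is used. We show that it does. Let
$$\beta(k,R)=(k-1)\bigl(\ln R-c_0\ln(k\ln R)\bigr),$$
where $c_0$ is a sufficiently large absolute constant. We prove that for all fixed $k$ and $R$, StSuC is NP-hard to approximate within $\beta(k,R)$. We also prove that the optimal expected cost can exceed the value of LPI by a factor of $\beta(k,R)$.

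For fixed $k$ and large $R$, the approximation threshold therefore lies between $(k-1-o(1))\ln R$ and $(k+o(1))\ln R$. It is $\Theta(k\log R)$ whenever $R$ exceeds a fixed polynomial in $k$. Suppose that at most $k-1$ states of each item yield utility, as happens when one state means "broken". Then the threshold is exactly $(k-1\pm o(1))\ln R$, and Adaptive Greedy attains it.

Our reduction uses the partition systems and list decoding of Feige (1998). Reducing degrees by sampling is also a known technique (Trevisan, 2001). The new step is to use rare failures to make many covering problems wait for one another. An item can work on $k-1$ of these problems at once, through its different states. We show that exploiting this parallelism requires solving a Label Cover instance.

Two limitations should be noted. When all $k$ states yield utility, we do not determine where the leading constant lies between $k-1$ and $k$. In particular, we obtain no new hardness for $k=2$. Also, our utility functions are coverage functions with capacities, so the results do not apply to the uncapacitated stochastic set cover problem considered by Parthasarathy (2018).

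Finally, Harris and Nagarajan (2024) showed that Adaptive Greedy can exceed the ratio $\ln Q+1$ when states are correlated. That result concerns a single algorithm, in a more general model.

## 2. Definitions and Background

Each item $i$ has a cost $c_i>0$ and at most $k$ states, all of positive probability. (Splitting states into identical copies gives exactly $k$, if desired.) The states $x_i$ are independent, and $x$ denotes the state vector.

The utility $g(I,x)$ of a set $I$ of items is an integer that depends only on the states of the items in $I$. For each $x$, it is monotone and submodular in $I$. It equals $0$ on the empty set and $Q$ on the set of all items. Let $\partial g_i(I,x)=g(I\cup\{i\},x)-g(I,x)$. We require $\partial g_i(\emptyset,x)\le R$. A state $x_i$ is *useful* if $\partial g_i(\emptyset,x)>0$.

A *strategy* chooses items adaptively, each at most once, until the utility is $Q$. Let $\mathsf{OPT}$ be the minimum expected cost of a strategy.

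Whether a strategy chooses item $i$ cannot depend on $x_i$. Accordingly, weights $z_i(x)\ge0$ have the *Neighbor Property* if each $z_i(x)$ is unchanged when only $x_i$ changes. LPI is the following program over such weights:
$$\text{Minimize } \mathbb E\sum_i c_iz_i(x)\qquad\text{s.t.}\qquad \sum_i\partial g_i(I,x)\,z_i(x)\ge Q-g(I,x)\quad\forall I,x .$$
Let $\mathsf{LP}$ be its value, and let $\mathsf{AG}$ be the expected cost of Adaptive Greedy. If each item has at most $\kappa$ useful states, then
$$\mathsf{LP}\le\mathsf{OPT}\le\mathsf{AG}\le\kappa(\ln R+1)\,\mathsf{LP}.\tag{1}$$
Hellerstein and Kletenik (2018, Lemmas 1, 2, and 4) prove this with $k$ in place of $\kappa$. Their Lemma 4 bounds the contribution of each state to a dual constraint by $c_i(\ln R+1)$. A state that is not useful contributes zero, which gives (1).

We write $[n]$ for $\{1,\dots,n\}$.

## 3. The Hardness Bound

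We first recall what we need about Label Cover and describe the reduction. We then prove an upper bound on cost for satisfiable instances, and a lower bound for instances of small value.

Fix $k,R\ge2$, and put $\kappa=k-1$ and $L=\lceil k\ln R\rceil$. There is nothing to prove unless $\beta(k,R)>1$. Taking $c_0$ large, we may thus assume that $R\ge L^{12}$, and that $R$ and $L$ exceed any given absolute constant. Set
$$r=\lfloor R/6\rfloor,\quad \Delta=\lfloor r/L^8\rfloor,\quad S=\kappa\Delta,\quad C=\lfloor\ln(\Delta/L)\rfloor,\quad D=R^3,\quad M=R^{12}.$$
Then $\Delta>L^3$, $C\le\ln R\le L/2$, and $SC\le L\Delta\le R$. Constants in $O(\cdot)$ are absolute, while constants in $O_R(\cdot)$ may depend on $k$ and $R$.

### 3.1 Background on Label Cover

A Label Cover instance consists of a biregular bipartite multigraph with sides $V$ and $W$, label sets $\Sigma$ and $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge $e$. A labeling satisfies $e=(v,w)$ if $\pi_e$ maps the label of $v$ to the label of $w$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

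For every fixed $\eta\in(0,1/2)$, it is NP-hard to distinguish value $1$ from value at most $\eta$, with label sets of size $(1/\eta)^{O(1)}$. This follows from the PCP theorem (Arora, Lund, Motwani, Sudan, & Szegedy, 1998) and parallel repetition (Raz, 1998); see Feige (1998) for regularity.

For $f:V\to\mathbb R$, let $\bar f(w)$ be the average of $f(v)$ over the edges $(v,w)$ at $w$. Call an instance *admissible* if $\ln|\Sigma|$ and $\ln|\Gamma|$ are $O(L^6)$, and
$$\operatorname{Var}_w\bar f(w)\le L^{-5}\qquad\text{for every }f:V\to[0,1].\tag{2}$$
We obtain (2) by hiding each vertex in a random tuple, as in the fortification technique of Moshkovitz (2014).

**Lemma 1.** *It is NP-hard to distinguish admissible instances of value $1$ from admissible instances of value at most $R^{-3}$.*

*Proof.* Take $\eta=R^{-3}$ and $n=L^5$. Replace $V$ by $V^n$ and $\Sigma$ by $\Sigma^n$. For each tuple $(v_1,\dots,v_n)$, position $i$, and original edge $e=(v_i,w)$, join the tuple to $w$ with the map $(a_1,\dots,a_n)\mapsto\pi_e(a_i)$. The new graph is biregular, the label sets have the required size, and value $1$ is preserved.

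Given a new labeling, label $v\in V$ by placing it at a random position of a random tuple and reading that position's label. This satisfies the same fraction of edges in expectation, so the value does not increase.

For $f:V^n\to[0,1]$, the functions $\mathbb E[f\mid v_i]-\mathbb Ef$ are projections of $f$ onto mutually orthogonal subspaces. Their variances therefore sum to at most $1$. By convexity, the function $v\mapsto\frac1n\sum_i\mathbb E[f\mid v_i=v]$ has variance at most $1/n$. Averaging it over the original edges at $w$ gives $\bar f(w)$, and does not increase the variance. □

An *$h$-fold labeling* gives each $v$ distinct labels $a_1(v),\dots,a_h(v)$, and each $w$ a set $\Gamma_w$ of $h$ labels. For every edge $e=(v,w)$, the map $\pi_e$ must send the labels of $v$ bijectively onto $\Gamma_w$. An instance of value $1$ has a $1$-fold labeling. We use larger $h$ in Section 4.

### 3.2 The Construction

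The idea is as follows. Targets pass through $S$ levels. Almost all the targets that reach a level can be covered there, and the rare exceptions go on to the next level, where covering is more expensive. An item is of little use unless we know which targets have reached its level.

A perfect labeling splits the targets into $L$ blocks that can move through the levels separately. This keeps $\kappa$ levels busy at once. Without a good labeling, we will see that each level takes about $\ln R$ times longer, and that levels far apart cannot usefully run at the same time.

Fix an admissible instance.

**Points.** A *type* $u$ consists of:

- a vertex $w\in W$ and a coloring $\chi:\Gamma\to[L]$;
- an edge $e_{t,j}$ at $w$ for each $t\in[S]$ and $j\in[L]$, with repetition allowed;
- a *key* $d_t\in[D]$ for each $t\in[S]$.

Let $N$ be $M$ times the number of types. For $t\in[S]$, put
$$N_t=N^{2^{S+1-t}},\qquad m_t=L|V|N_t,\qquad \Lambda=Nm_1,\qquad p_t=m_t/\Lambda .$$
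We assume the Label Cover instance is large, and use $o(\cdot)$ for $N\to\infty$ with $k$ and $R$ fixed.

A *point* is a tuple $\omega=(u,\gamma_1,\dots,\gamma_S)$ with $\gamma_t\in[N_t]$. Let $\Omega$ be the set of points. We write $\operatorname{avg}$ for the uniform average over $\Omega$, and $\operatorname{avg}_t$ for the average over $\gamma_t$ alone.

A *$t$-class* is a set of points obtained by fixing $u,\gamma_{t+1},\dots,\gamma_S$. For $t\ge1$ there are at most $N_t/N$ such classes. Let $\mu_t$ be $rm_t$ divided by the number of $t$-classes, so that $\mu_t\ge N$.

**Actions.** A *cell* of level $t$ is a tuple $(t,j,v,\gamma)$ with $j\in[L]$, $v\in V$, and $\gamma\in[N_t]$. There are $m_t$ of them. The $(t,j)$-cell of $\omega$ is $(t,j,v,\gamma_t)$, where $v$ is the endpoint of $e_{t,j}$ in $V$. The pair consisting of this cell and a label $a\in\Sigma$ *reaches* $\omega$ if $\chi(\pi_{e_{t,j}}(a))=j$. Each cell–label pair of level $t$ reaches a $1/m_t$ fraction of $\Omega$.

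An *action* is a cell–label pair together with a set $K\subseteq[D]$ of at most $R$ keys. Its *net* is the set of points that are reached by the pair and have $d_t\in K$. A level-$t$ net is a union of $(t-1)$-classes, and contains at most an $R/(Dm_t)$ fraction of $\Omega$.

**The timetable.** Divide the levels into $\kappa$ *segments* of $\Delta$ consecutive levels. Create $(L+\kappa-1)\Delta$ *phases*, each consisting of $\Lambda/L$ *slots*.

Divide the cells into *groups* of $M$ cells having the same $t,j,v$. Assign the groups with given $t$ and $j$ to phase $t+(j-1)\Delta$. Give them disjoint intervals of $M/p_t$ slots each; these exactly fill the phase. A group is *active* in the slots of its interval. Every slot has at least one active group, and at most one from each segment. The timetable serves only to define the items, and a strategy need not follow it.

Let $J_t(\omega)$ be the union of the $L$ intervals belonging to the level-$t$ cells of $\omega$. We use the following fact.

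> $(*)$ Choose at most $R$ points independently, each uniformly from some fixed $t$-class. With probability $1-O_R(1/N)$, all their sets $J_s$, for $s\le t$, are pairwise disjoint.

To see this, fix an interval of level at most $s$. For uniform $\gamma_s$, each interval of $J_s$ meets it with probability at most $2M/N_s$. A union bound gives $(*)$.

A point is a *target* if $J_1(\omega),\dots,J_S(\omega)$ are pairwise disjoint. By $(*)$, all but an $O_R(1/N)$ fraction of points are targets.

**Shared items.** For each slot, and each choice of one action from every group active in that slot, create a *shared item* of cost $1$. The item has one state for each of its actions, in which it *fires* that action's net. This state has probability $p_t$ if the action has level $t$. With the remaining probability, the item is broken and fires nothing.

The *level-$t$ supply* of a target $\omega$ is the set of shared items having a level-$t$ action whose net contains $\omega$. These items belong to slots in $J_t(\omega)$, so the supplies of a target at different levels are disjoint. The level-$t$ supply has size at most
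$$L\,(M/p_t)\,(M|\Sigma|2^D)^\kappa=O_R(1/p_t).$$
Let $\delta_t(\omega)$ be the probability that none of these items fires at level $t$. Then $1/\delta_t(\omega)=O_R(1)$.

**Private items.** Each target $\omega$ also has *private items* $0,1,\dots,S$. Private item $0$ costs $1/|\Omega|$, and private item $t\ge1$ costs $1/p_t$. Private item $t$ is broken with probability $q_t(\omega)$, and otherwise fires the net $\{\omega\}$. Here
$$q_0=\frac{rm_1}{|\Omega|},\qquad q_t(\omega)=\frac{m_{t+1}}{m_t\,\delta_t(\omega)}\quad(1\le t<S),\qquad q_S=0 .$$
These numbers are less than $1$ for large $N$.

**Utility.** Let $g(I,x)$ be the largest number of targets that can be assigned to nets fired by items in $I$. Each assigned target must go to a net containing it, and each item may receive at most $R$ targets.

This is the rank function of a transversal matroid, evaluated on $R$ copies of each item. Hence it is monotone and submodular, and an item has utility at most $R$. The private items $S$ ensure that $Q$ is the number of targets. Each item has at most $k$ states, of which at most $\kappa$ are useful. For fixed $k$ and $R$, we can construct the instance and evaluate $g$ in polynomial time.

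**Survivors.** A target is *$t$-unlucky* if its private items $0,\dots,t$ are all broken. For $0\le t<S$, let $P_t$ be the set of $t$-unlucky targets that lie in no net fired at levels $1,\dots,t$. This definition refers to the states of all items, chosen or not. Since a target's supplies are disjoint,
$$\Pr[\omega\in P_t]=\rho_t:=rm_{t+1}/|\Omega| .$$
Distinct targets are $t$-unlucky independently, each with probability $O_R(\rho_t)$.

Let $X_t(\omega)$ be the number of members of $P_{t-1}$ in the $t$-class of $\omega$, divided by $\mu_t$.

**Lemma 2.** *Let $t\in[S]$.*

*(a) If $B$ is a union of $(t-1)$-classes and $1\le n\le R$, then*
$$\mathbb E\binom{|B\cap P_{t-1}|}{n}\le\bigl(1+O_R(1/N)\bigr)\frac{(\rho_{t-1}|B|)^n}{n!}.$$

*(b) $\mathbb E\operatorname{avg}|X_t-1|=o(1)$.*

*Proof.* Any $n$ distinct targets all belong to $P_{t-1}$ with probability $O_R(\rho_{t-1}^n)$, because they must all be unlucky. If their sets $J_s$, for $s<t$, are disjoint, the probability is exactly $\rho_{t-1}^n$. Part (a) now follows from $(*)$.

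Applying (a) to each $t$-class, with $n=1$ and $n=2$, gives $\mathbb E\operatorname{avg}X_t^2\le1+O_R(1/N)$. Also $\mathbb E\operatorname{avg}X_t=1-O_R(1/N)$. Hence $\mathbb E\operatorname{avg}(X_t-1)^2=O_R(1/N)$. □

### 3.3 The Upper Bound Lemma

**Lemma 3.** *Suppose there is an $h$-fold labeling with $h\le R^4$. Then there are weights $z_i(x)$ with the Neighbor Property, and sets $A_i(x)$ of at most $R$ targets from the net fired by $i$, such that*
$$\sum_{i:\,\omega\in A_i(x)}z_i(x)\ge1\quad\text{for every target }\omega\text{ and every }x,\qquad\mathbb E\sum_ic_iz_i(x)\le\Bigl(1+\frac2{\ln R}\Bigr)\Delta\Lambda .$$
*If $h=1$, the same upper bound holds for $\mathsf{OPT}$.*

*Proof.* Split each target $\omega$ into $h$ *pieces* $(\omega,b)$, for $b\in\Gamma_w$. The *block* of this piece is $j=\chi(b)$.

A *job* is a cell $(t,j,v,\gamma)$ together with an index $l\in[h]$, and its label is $a_l(v)$. At level $t$, the piece $(\omega,b)$ belongs to the job formed by the $(t,j)$-cell of $\omega$ and the unique $l$ with $\pi_{e_{t,j}}(a_l(v))=b$. The cell and label of this job reach $\omega$. A job contains at most one piece of each target.

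We describe a strategy that fills the sets $A_i$, which are initially empty, and *settles* every piece. Whenever a chosen private item fires, its target enters that item's set, and all the target's pieces are settled. The strategy first chooses all private items $0$. It then runs through the phases in order, doing the following in each.

1. Each job of the phase selects $R-3$ of its unsettled pieces, or all of them if there are fewer. Its action consists of its cell, its label, and the keys of the selected pieces at its level.

2. For each slot in order, and each $l\in[h]$, take from every active group the action of its first unserved job of index $l$. If there is none, take an action of the group with label $a_l(v)$ and no keys. These actions specify a shared item. Skip it if it was already chosen. Otherwise choose it, and call it *scheduled*. If it fires a job's action, the job is *served*: its selected pieces are settled, and their targets enter the item's set.

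3. Consider in turn each still unsettled piece $(\omega,b)$ of a job of the phase, and let $t$ be the job's level. Choose private item $t$ of $\omega$, if it is not yet chosen. If it is broken, choose all remaining items in the level-$t$ supply of $\omega$. If some item of that supply has fired at level $t$, *rescue* $\omega$: put it in that item's set and settle all its pieces. However, if that item has already rescued three targets, choose private item $S$ of $\omega$ instead.

A piece meets its levels in consecutive phases. By induction, if it is unsettled after level $t$, its target belongs to $P_t$. Since $q_S=0$, every piece is eventually settled. Each set $A_i$ has at most $(R-3)+3$ members.

Call a shared item *exceptional* if, for some $t$, it lies in the level-$t$ supply of a $t$-unlucky target. All shared items used in Step 3 are exceptional. Give weight $1$ to exceptional items and to chosen private items. Give weight $1/h$ to the other scheduled items, and weight $0$ to the rest.

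Being exceptional depends only on private items, and every choice is made before the chosen item's state is seen. Thus the Neighbor Property holds. Each target lies either in the set of an item of weight $1$, or in the sets of $h$ distinct items of weight at least $1/h$.

It remains to bound the expected weighted cost. The private items $0$ cost at most $1$ in total. The items of weight $1/h$ contribute at most the number of slots, which is at most $(1+\kappa/L)\Delta\Lambda$. The expected number of exceptional items is
$$\sum_{t<S}O_R(\rho_t|\Omega|/p_t)=\sum_{t<S}O_R(\Lambda m_{t+1}/m_t)=o(\Lambda).$$

Each refused rescue at level $t$ exhibits a new set of four $t$-unlucky targets in a common net. There are $O_R(m_t)=O_R(N_{t+1}^3)$ actions at level $t$. The net of each contains $O_R(1/N_{t+1})$ such targets in expectation. By independence, the expected number of refused rescues is $O_R(1/N)$. Each costs $1/p_S\le\Lambda$, for a total of $o(\Lambda)$.

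Every other choice of a private item $t\ge1$ is due to an unselected piece or an unserved job. There are $hm_t$ jobs at level $t$. Fix one, and let $Y$ count the members of $P_{t-1}$ reached by its cell and label. By Lemma 2(a), its expected number of unselected pieces is at most
$$\mathbb E\,(Y-(R-3))^+\le\mathbb E\binom Y{R-2}\le(1+o(1))\frac{r^{R-2}}{(R-2)!}\le2^{-R}.$$

Now fix a level-$t$ group and an index $l$. In each unskipped slot, the group's action fires with conditional probability $p_t$. Toss an independent coin of bias $p_t$ for each skipped slot. The total number of successes is then binomial, with mean $M$ and variance at most $M$. Hence the expected number of unserved jobs is at most $\sqrt M$, plus $p_t$ times the expected number of skips.

Distinct indices $l$ specify distinct items. So a skipped item is exceptional, and is skipped only once. Therefore the expected number of unserved level-$t$ jobs is at most $hm_t/\sqrt M+p_t\cdot o(\Lambda)$. The private items in question cost at most
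$$S\Lambda\bigl(h2^{-R}+Rh/\sqrt M+o(1)\bigr)\le2\Lambda .$$

The total is at most $(1+\kappa/L)\Delta\Lambda+3\Lambda\le(1+2/\ln R)\Delta\Lambda$. If $h=1$, the strategy reaches utility $Q$ and every item it chooses has weight $1$. □

### 3.4 The Lower Bound Lemma

**Lemma 4.** *If the Label Cover instance has value at most $R^{-3}$, then*
$$\mathsf{OPT}\ge\bigl(1-O(1/\ln R)\bigr)\,\kappa C\Delta\Lambda .$$

Fix any deterministic strategy. The *time* at which it chooses an item is the total cost up to and including that item. Let $T^*=\kappa C\Delta\Lambda=SC\Lambda$, and stop the strategy before it exceeds time $T^*$. We will show that it reaches utility $Q$ with probability $O(1/\ln R)$.

Let $T_t(\omega)$ be the first time it chooses either private item $t$ of $\omega$, or a shared item that fires a level-$t$ net containing $\omega$. Let $T_t(\omega)=\infty$ if there is no such time. We measure progress at level $t$ by
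$$F_t^\tau(\omega)=\frac1{\mu_t}\,\bigl|\{\omega'\in P_{t-1}\text{ in the }t\text{-class of }\omega:\ T_t(\omega')\le\tau\}\bigr|\ \le\ X_t(\omega).$$

Consider fixed times $\sigma\le\tau$. Let $n_t$ be the number of level-$t$ actions fired by items chosen during $(\sigma,\tau]$, and let $\mathcal H_t$ be the set of their cell–label pairs. Put $U_t(\omega)=1$ if no pair in $\mathcal H_t$ reaches $\omega$, and $U_t(\omega)=0$ otherwise. This depends on $\omega$ only through $u$ and $\gamma_t$. Let $n'_t$ be the number of private items $t$ chosen in the whole run.

The first claim says that a level cannot get ahead of the previous one, and that it falls behind wherever $U_t=1$.

**Claim 1.** *For $2\le t\le S$ there is a random function $\varepsilon_t\ge0$, constant on $t$-classes, such that*
$$F_t^\tau\le\operatorname{avg}_t\Bigl[\bigl(1-\tfrac12U_t\bigr)F_{t-1}^\tau+\tfrac12U_tF_{t-1}^\sigma\Bigr]+\varepsilon_t,\tag{3}$$
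$$\mathbb E\operatorname{avg}\varepsilon_t\le\frac3r+\frac{\mathbb E[n_t]\ln|\Sigma|+\mathbb E[n'_t]}{rm_t}+o(1).\tag{4}$$

*Proof.* We prove the claim for level $t+1$, where $1\le t<S$.

Let $\nu$ be the number of items in the level-$t$ supply of $\omega$ chosen by time $\theta$. Define the *exposure* $\alpha_\omega(\theta)$ to be $1$ if private item $t$ of $\omega$ has been chosen by then, and $1-(1-p_t)^\nu$ otherwise. It is non-decreasing in $\theta$.

*Step 1: exposure measures progress.* Reveal the item states in the order chosen by the strategy, and then reveal the rest in a fixed order. After $\nu$ items of the supply have been revealed, let $Z_\omega$ equal $(1-p_t)^{-\nu}$ if none of them fired at level $t$, and $0$ otherwise. Write $Z_\omega(\theta)$ for its value at time $\theta$, and $Z_\omega^{\rm end}$ for its value once everything is revealed.

Conditioning on $\omega\in P_{t-1}$ leaves the states independent and does not affect the level-$t$ supply. Under this conditioning, $Z_\omega$ is a martingale that starts at $1$ and is bounded by $1/\delta_t(\omega)=O_R(1)$. It moves only when an item of that supply is revealed. By definition,
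$$\mathbf 1[T_t(\omega)>\theta]=(1-\alpha_\omega(\theta))\,Z_\omega(\theta).\tag{5}$$
Therefore
$$\mathbf 1[T_t(\omega)\le\tau]-\alpha_\omega(\tau)Z_\omega^{\rm end}=\bigl(1-Z_\omega(\tau)\bigr)+\alpha_\omega(\tau)\bigl(Z_\omega(\tau)-Z_\omega^{\rm end}\bigr).\tag{6}$$
The right side is a sum of increments of $Z_\omega$, each with a coefficient known before the increment is revealed.

On each $t$-class, define
$$G^\tau=\frac1{\mu_t}\sum_\omega\alpha_\omega(\tau)Z_\omega^{\rm end},$$
where the sum is over the members of $P_{t-1}$ in the class. Expand $\mu_t^2\,\mathbb E(F_t^\tau-G^\tau)^2$ as a sum over pairs of targets. The diagonal contributes $O_R(\mu_t)$.

Suppose the sets $J_s$, for $s\le t$, of two targets are all disjoint. Conditioned on both targets lying in $P_{t-1}$, their processes $Z$ are martingales that never move at the same step. So their expressions (6) are orthogonal. By $(*)$, the remaining pairs form an $O_R(1/N)$ fraction of all pairs, and each contributes $O_R(\rho_{t-1}^2)$. The sum is thus $O_R(\mu_t+\mu_t^2/N)$, which gives
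$$\mathbb E\operatorname{avg}|F_t^\tau-G^\tau|=o(1).\tag{7}$$
The same holds for $\sigma$.

*Step 2: a survivor is rarely caught before it is exposed.* Let $\lambda_\omega=1-\alpha_\omega(T_{t+1}(\omega))$ if $T_{t+1}(\omega)<\infty$, and let $\lambda_\omega=0$ otherwise.

Condition on $\omega\in P_{t-1}$ and on the history up to $\theta=T_{t+1}(\omega)$. If $\lambda_\omega>0$, private item $t$ is still unseen. The conditional probability that $\omega\in P_t$ is then $q_t(\omega)\delta_t(\omega)Z_\omega(\theta)=(m_{t+1}/m_t)Z_\omega(\theta)$. By (5), $\lambda_\omega Z_\omega(\theta)\le1$. Hence
$$\frac1{rm_{t+1}}\,\mathbb E\sum_{\omega\in P_t}\lambda_\omega\le\frac1{rm_t}\,\mathbb E\,\bigl|\{\omega\in P_{t-1}:T_{t+1}(\omega)<\infty\}\bigr| .$$

At most $p_{t+1}T^*=SCm_{t+1}=o(m_t)$ private items $t+1$ are chosen. The chosen shared items fire at most $SCm_{t+1}$ nets of level $t+1$ in expectation. The union of these nets is a union of $t$-classes, and its expected fraction of $\Omega$ is at most $SCR/D\le1/R$. By Lemma 2(b),
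$$\frac1{rm_{t+1}}\,\mathbb E\sum_{\omega\in P_t}\lambda_\omega\le\frac1R+o(1).\tag{8}$$

Write $U=U_{t+1}$ and $\alpha'_\omega=\alpha_\omega(\tau)-\alpha_\omega(\sigma)$. If private item $t+1$ of $\omega$ is not chosen, then
$$\mathbf 1[T_{t+1}(\omega)\le\tau]\le\alpha_\omega(\tau)-U(\omega)\alpha'_\omega+\lambda_\omega.\tag{9}$$
Indeed, the right side is always non-negative. Suppose $T_{t+1}(\omega)\le\tau$. If $U(\omega)=0$, monotonicity of exposure gives $\alpha_\omega(\tau)+\lambda_\omega\ge1$. If $U(\omega)=1$, then $T_{t+1}(\omega)\le\sigma$, and so $\alpha_\omega(\sigma)+\lambda_\omega\ge1$.

*Step 3: the survivors are a fair sample.* Condition on the states of all items other than the private items $t$. This determines the set $P'=\{\omega\in P_{t-1}:Z_\omega^{\rm end}>0\}$. For $\omega\in P'$, let $\xi_\omega$ indicate that private item $t$ is broken, and put $q_\omega=q_t(\omega)$. Then $P_t=\{\omega\in P':\xi_\omega=1\}$.

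Reveal the $\xi_\omega$ in the order in which the strategy chooses these items, followed by the unchosen ones. Both $\alpha_\omega(\tau)$ and $\alpha'_\omega$ are determined before $\xi_\omega$ is revealed.

Within one $(t+1)$-class, the martingale sum $\sum\alpha_\omega(\tau)(\xi_\omega-q_\omega)$ has unconditional second moment at most $\mu_{t+1}$. Let $\phi$ be the indicator of any union of $(t+1)$-classes, possibly depending on the entire outcome. Summing absolute values over the classes gives
$$\mathbb E\sum_{\omega\in P'}\phi(\omega)\,\alpha_\omega(\tau)(\xi_\omega-q_\omega)\le\frac{rm_{t+1}}{\sqrt{\mu_{t+1}}}=o(m_{t+1}).\tag{10}$$

For $y\in[0,1]$ we have $\mathbb E\,e^{-y\xi_\omega}\le e^{-yq_\omega/2}$. Fix a set $\mathcal H$ of cell–label pairs of level $t+1$, and let $U_{\mathcal H}$ indicate the points it does not reach. For fixed $\mathcal H$ and $\phi$, it follows that
$$\exp\sum_{\omega\in P'}\phi(\omega)\,U_{\mathcal H}(\omega)\,\alpha'_\omega\,(q_\omega/2-\xi_\omega)$$
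has expectation at most $1$.

Sum these variables over all $\mathcal H$ and $\phi$, with weights $e^{-2m_{t+1}}|\Sigma|^{-|\mathcal H|}$. There are at most $2^{m_{t+1}}$ choices of $\phi$, and
$$\sum_{\mathcal H}|\Sigma|^{-|\mathcal H|}=(1+1/|\Sigma|)^{|\Sigma|m_{t+1}}\le e^{m_{t+1}}.$$
So the weighted sum has expectation at most $1$. By Jensen's inequality, its logarithm has expectation at most $0$. Keeping only the term for the actual $\mathcal H_{t+1}$ and the actual $\phi$, we get
$$\mathbb E\sum_{\omega\in P'}\phi(\omega)\,U(\omega)\,\alpha'_\omega\,(q_\omega/2-\xi_\omega)\le2m_{t+1}+\mathbb E[n_{t+1}]\ln|\Sigma| .\tag{11}$$

*Step 4: combining the estimates.* On $P'$ we have $q_\omega=(m_{t+1}/m_t)Z_\omega^{\rm end}$. Also, $\phi$ and $U$ are constant on $t$-classes. Write $\lesssim$ for an inequality between expectations that holds up to the error terms in the cited estimates. Then
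$$
\begin{aligned}
\operatorname{avg}[\phi F_{t+1}^\tau]-\frac{n'_{t+1}}{rm_{t+1}}
&\lesssim\frac1{rm_{t+1}}\sum_{\omega\in P'}\xi_\omega\,\phi(\omega)\bigl(\alpha_\omega(\tau)-U(\omega)\alpha'_\omega\bigr)&&\text{by (8) and (9)}\\
&\lesssim\frac1{rm_{t+1}}\sum_{\omega\in P'}q_\omega\,\phi(\omega)\bigl(\alpha_\omega(\tau)-\tfrac12U(\omega)\alpha'_\omega\bigr)&&\text{by (10) and (11)}\\
&=\operatorname{avg}\Bigl[\phi\bigl((1-\tfrac12U)G^\tau+\tfrac12UG^\sigma\bigr)\Bigr]&&\text{by definition of }G\\
&\lesssim\operatorname{avg}\Bigl[\phi\bigl((1-\tfrac12U)F_t^\tau+\tfrac12UF_t^\sigma\bigr)\Bigr]&&\text{by (7).}
\end{aligned}
$$
Let $\varepsilon_{t+1}$ be the least non-negative function satisfying (3), and let $\phi$ indicate where it is positive. Adding the error terms gives (4). □

The second claim says that a short time window leaves most points unreached at many levels. This is the only place where we use the value of the Label Cover instance.

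**Claim 2.** *Let $\mathcal T$ be a set of $\Delta-1$ levels. If $\sum_{t\in\mathcal T}|\mathcal H_t|/m_t\le(C+1)|\mathcal T|$, then*
$$\operatorname{avg}\prod_{t\in\mathcal T}\bigl(1-\tfrac12U_t\bigr)=O(1/L).$$

*Proof.* The *list* of a level-$t$ cell is the set of labels paired with it in $\mathcal H_t$. Choose a uniformly random point $\omega$. Let $\ell_t$ be the total size of the lists of its $L$ cells at level $t$, truncated at $L^2$. Call $t$ *light* if $\ell_t<L^2$.

Let $f(v)$ be the average, over $t\in\mathcal T$, $j$, and $\gamma$, of the list size of $(t,j,v,\gamma)$ truncated at $L^2$. The mean of $f$ is at most $C+1$. By (2) and Chebyshev's inequality, $\bar f(w)\le C+2$ with probability at least $1-1/L$.

Given $w$, the $\ell_t$ are independent. Their average has mean at most $L\bar f(w)$ and variance at most $L^4/|\mathcal T|\le L$. So with probability $1-O(1/L)$,
$$\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\ell_t\le L(C+3).\tag{12}$$

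Project the list of the $(t,j)$-cell of $\omega$ into $\Gamma$ using $\pi_{e_{t,j}}$. Fix $(t,j)\ne(t',j')$, and fix $\gamma_t$ and $\gamma_{t'}$. Let $\zeta$ be the probability that the two lists both have size at most $L^2$ and have intersecting projections.

We use these lists to define a random labeling. Label each $v$ by a random member of the list of $(t,j,v,\gamma_t)$. Label each $w$ by choosing a random edge $(v',w)$ and projecting a random member of the list of $(t',j',v',\gamma_{t'})$. Use arbitrary labels when lists are empty. This satisfies at least a $\zeta/L^4$ fraction of the edges in expectation, so $\zeta\le L^4R^{-3}$. There are at most $(\Delta L)^2$ pairs to consider. Thus, with probability at least $1-1/R$, all projected lists at light levels are pairwise disjoint.

Suppose this event and (12) both hold. Neither involves $\chi$, so we now fix everything except $\chi$. We have $U_t=1$ exactly when, for each $j$, no label in the $j$th projected list has color $j$. For light levels these events are independent, and each has probability at least $(1-1/L)^{\ell_t}$. By convexity and (12),
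$$\sum_{t\text{ light}}(1-1/L)^{\ell_t}\ge|\mathcal T|\bigl((1-1/L)^{L(C+3)}-e^{-L}\bigr)\ge|\mathcal T|e^{-C-4}-1\ge\frac{L}{2e^4}-1 .$$
The expectation of the product over $\chi$ is therefore at most $\exp(\frac12-\frac{L}{4e^4})=O(1/L)$. □

*Proof of Lemma 4.* For $0\le s\le\kappa$, let $\tau_s=sC\Delta\Lambda$. Put $f_0=0$ and $f_s=\mathbb E\operatorname{avg}F_{s\Delta}^{\tau_s}$. We show that
$$f_s\le f_{s-1}+O(1/L).\tag{13}$$

Take $\sigma=\tau_{s-1}$ and $\tau=\tau_s$. Let $t_1$ be the first level of segment $s$, and let $\mathcal T$ consist of its other levels.

At most $C\Delta\Lambda$ shared items are chosen in $(\sigma,\tau]$, and each has at most one action in the segment. So $\sum_t\mathbb E[n_t]/m_t\le C\Delta$, summing over the segment. Moreover, $n_t$ differs from $p_t$ times the number of these items with a level-$t$ action by a martingale sum of variance $O_R(m_t)$. Thus, with probability $1-o(1)$, we have $\sum_tn_t/m_t\le C\Delta+1$, and Claim 2 applies. The time limit also gives $\sum_tn'_t/m_t\le SC$.

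Apply Claim 1 to the times $(\sigma,\tau)$, with errors $\varepsilon_t$. Apply it also to $(\sigma,\sigma)$, which gives $F_t^\sigma\le\operatorname{avg}_tF_{t-1}^\sigma+\varepsilon'_t$. By (4), the expected averages of all these errors over the segment sum to
$$O\!\left(\frac{\Delta+C\Delta\ln|\Sigma|+SC}{r}\right)+o(1)=O\!\left(\frac{\Delta L^7}{r}\right)=O(1/L).$$

Set $\Pi_{t_1}=1$ and $B_{t_1}=F_{t_1}^\sigma+|X_{t_1}-1|$. For $t\in\mathcal T$, define
$$\Pi_t=\operatorname{avg}_t\bigl[(1-\tfrac12U_t)\Pi_{t-1}\bigr],\qquad B_t=\operatorname{avg}_tB_{t-1}+\varepsilon_t+\varepsilon'_t .$$
The two coefficients in (3) sum to $1$. Induction on $t$ therefore gives $F_t^\sigma\le B_t$ and $F_t^\tau\le\Pi_t+B_t$.

Since $U_t$ depends only on $u$ and $\gamma_t$, we have $\operatorname{avg}\Pi_{s\Delta}=\operatorname{avg}\prod_{t\in\mathcal T}(1-\frac12U_t)$. By Claim 2, its expectation is $O(1/L)$.

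If $s=1$, then $F_{t_1}^\sigma=0$. Otherwise $\mathbb E\operatorname{avg}F_{t_1}^\sigma\le f_{s-1}+\mathbb E\operatorname{avg}\varepsilon'_{t_1}$. Together with Lemma 2(b), this gives $\mathbb E\operatorname{avg}B_{s\Delta}\le f_{s-1}+O(1/L)$, and (13) follows.

Thus $f_\kappa=O(\kappa/L)=O(1/\ln R)$. A target in $P_{S-1}$ can be covered only at level $S$. So if the strategy reaches utility $Q$ by time $T^*$, then $F_S^{T^*}=X_S$. By Lemma 2(b), this has probability at most $f_\kappa+o(1)$. In all other outcomes, the original strategy spends more than $T^*$. □

The ratio between the bounds of Lemmas 4 and 3 is
$$\bigl(1-O(1/\ln R)\bigr)\kappa C\ \ge\ \kappa\bigl(\ln R-9\ln L-O(1)\bigr)\ >\ \beta(k,R).\tag{14}$$
The total cost of all items is polynomially bounded. Hence the expected cost of an efficiently computable strategy can be estimated by simulation, accurately enough to distinguish the two cases. With Lemma 1, we obtain our main theorem.

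**Theorem 1.** *Fix $k,R\ge2$ with $\beta(k,R)>1$. For StSuC with at most $k$ states per item and single-item utility at most $R$, it is NP-hard to approximate the optimal expected cost within*
$$\beta(k,R)=(k-1)\bigl(\ln R-c_0\ln(k\ln R)\bigr).$$
*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time procedure implements a strategy with this approximation ratio. Both statements hold even when each item has at most $k-1$ useful states, in which case Adaptive Greedy achieves $(k-1)(\ln R+1)$.*

## 4. The Gap of LPI

The same construction determines how much is lost in passing from decision trees to LPI. We first check that the weights of Lemma 3 are feasible.

**Lemma 5.** *If an admissible instance has an $h$-fold labeling with $h\le R^4$, the resulting StSuC instance has $\mathsf{LP}\le(1+2/\ln R)\Delta\Lambda$.*

*Proof.* Take the weights $z_i$ and sets $A_i$ of Lemma 3. Fix $x$ and a set $I$ of items. The targets in $\bigcup_{i\in I}A_i$ can all be assigned to items of $I$. Using augmenting paths, extend this to a maximum assignment in which those targets remain assigned. Let $B$ be the set of unassigned targets, so that $|B|=Q-g(I,x)$.

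For $i\in I$, the set $A_i\cap B$ is empty. For $i\notin I$, adding item $i$ lets us assign $A_i\cap B$ as well. Thus
$$\sum_i\partial g_i(I,x)\,z_i\ \ge\ \sum_i|A_i\cap B|\,z_i\ \ge\ |B| .$$
So the weights satisfy every constraint of LPI. □

Now let $h=R^4$. Take the complete bipartite graph with $n$ vertices on each side, and let $\Sigma=\Gamma=\mathbb Z_h$. Put $\pi_e(a)=a+s_e$, where the shifts $s_e$ are independent and uniform. The instance is admissible, since $\bar f$ is constant. Giving every vertex all $h$ labels is an $h$-fold labeling.

By a Chernoff bound, a fixed ordinary labeling satisfies more than a $2/h$ fraction of the edges with probability at most $e^{-n^2/(3h)}$. There are only $h^{2n}$ labelings. So for large $n$, some choice of shifts has value at most $2/h\le R^{-3}$. Lemmas 4 and 5 both apply to this instance. Using (14) and (1), we obtain the following theorem.

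**Theorem 2.** *Let $k,R\ge2$. Consider StSuC instances with single-item utility at most $R$, in which each item has at most $k$ states, at most $k-1$ of them useful. Over these instances,*
$$(k-1)\bigl(\ln R-c_0\ln(k\ln R)\bigr)\ \le\ \sup\frac{\mathsf{OPT}}{\mathsf{LP}}\ \le\ (k-1)(\ln R+1).$$

## References

Arora, S., Lund, C., Motwani, R., Sudan, M., & Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM*, *45*(3), 501–555.

Deshpande, A., Hellerstein, L., & Kletenik, D. (2016). Approximation algorithms for stochastic submodular set cover with applications to Boolean function evaluation and min-knapsack. *ACM Transactions on Algorithms*, *12*(3), 42:1–42:28.

Dinur, I., & Steurer, D. (2014). Analytical approach to parallel repetition. In *Proceedings of the 46th ACM Symposium on Theory of Computing*, pp. 624–633.

Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM*, *45*(4), 634–652.

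Golovin, D., & Krause, A. (2011). Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, *42*, 427–486.

Harris, B., & Nagarajan, V. (2024). Lower bound on the greedy approximation ratio for adaptive submodular cover. *CoRR*, *abs/2405.14995*.

Hellerstein, L., & Kletenik, D. (2018). Revisiting the approximation bound for stochastic submodular cover. *Journal of Artificial Intelligence Research*, *63*, 265–279.

Hellerstein, L., Kletenik, D., & Parthasarathy, S. (2021). A tight bound for stochastic submodular cover. *Journal of Artificial Intelligence Research*, *71*, 347–370.

Im, S., Nagarajan, V., & van der Zwaan, R. (2016). Minimum latency submodular cover. *ACM Transactions on Algorithms*, *13*(1).

Moshkovitz, D. (2014). Parallel repetition from fortification. In *Proceedings of the 55th IEEE Symposium on Foundations of Computer Science*.

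Parthasarathy, S. (2018). Adaptive greedy algorithms for stochastic set cover problems. *CoRR*, *abs/1803.07639*.

Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing*, *27*(3), 763–803.

Trevisan, L. (2001). Non-approximability results for optimization problems on bounded degree instances. In *Proceedings of the 33rd ACM Symposium on Theory of Computing*, pp. 453–461.

Wolsey, L. (1982). An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, *2*, 385–393.
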